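# A Short Proof of Vogel's Theorem on Estimated Growth Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a minimization problem on a fixed compact set whose lower semicontinuous objective is approximated by random functions obeying a uniform concentration inequality. Vogel showed that the distance from the approximate solutions to the true solution set can be bounded in terms of a growth function of the approximate problem. We prove this theorem with one chain of inequalities and the triangle inequality, without estimating the true growth function. The proof dispenses with two of the original growth assumptions and gives a smaller radius. It also yields an outer approximation of the true solution set, which need not be a singleton.

**Key words:** universal confidence sets, growth function, random convergence rate, inner and outer approximation

**MSC2000:** 90C15, 90C31, 62F25

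## 1 Introduction

When an unknown objective function is replaced with an estimate, one would like to know, for the given sample size, how far the computed solutions are from the true ones. Pflug [3] and Vogel [6] obtain such information from a concentration inequality for the uniform error and a growth function of the true objective. The growth function turns a difference of function values into a distance, as in the conditioning theory of Attouch and Wets [1].

The true growth function is usually unknown. The main result of Vogel's paper [5], Theorem 4 there, replaces it with a growth function of the approximate objective. The proof has two stages. First, the two growth functions are compared by means of three measurable selections and a case distinction on the distance between two of them. After a second case distinction, the comparison is inserted into the argument for a known growth function.

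We show that the comparison can be omitted. Instead of applying the true growth condition to an approximate solution, we apply the approximate growth condition to a true solution. This places the true solution near *some* approximate solution. The radius in Vogel's theorem already contains the diameter of the approximate solution set, and therefore it accounts for *all* approximate solutions.

The inequality we start from, (3) below, is standard. It is essentially the computation in the proof of [5, Theorem 1], and a recent formulation is [2, Theorem 4.1(b)]. It is also the idea behind confidence sets obtained by relaxation, see [6], [7] and, for related constructions, [4]. Our contribution is the observation that this inequality and the diameter term are enough for the theorem with an estimated growth function. The preprint [7] also deals with estimated growth functions. We know it only from its abstract, so our comparison of proofs refers to [5].

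Section 2 fixes the model and the assumptions. Section 3 contains the proof and the sharper statement which it provides. In Section 4 we recover the comparison of growth functions as a consequence, on the range of radii where the true growth condition is imposed. An example shows that this range cannot be disregarded.

## 2 Universal Confidence Sets

We work in the setting of [5]. Let $K$ be a nonempty compact subset of a complete separable metric space $(E,d)$, and let $[\Omega,\Sigma,P]$ be a complete probability space. The true problem and its approximations are

$$(P_0)\quad \min_{x\in K}f_0(x),\qquad\qquad (P_n)\quad \min_{x\in K}f_n(x,\omega),\quad n\in N.$$

The objective functions are real-valued and lower semicontinuous in $x$, and $f_n$ is jointly measurable. The optimal values are denoted by $\Phi_0$ and $\Phi_n(\omega)$. The solution sets $\Psi_0$ and $\Psi_n(\omega)$ are nonempty and compact. We put

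$$U_\delta X:=\{x\in E:\ d(x,X)<\delta\},\qquad D_n(\omega):=\sup\{d(x,y):\ x,y\in\Psi_n(\omega)\},$$

$$\delta_0:=\sup\{\delta>0:\ K\setminus U_\delta\Psi_0\neq\emptyset\},$$

with $U_\infty X:=E$, and $\delta_0:=0$ if $K=\Psi_0$. Note that $\delta_0<\infty$. The argument $\omega$ is usually suppressed.

An *inner* approximation places $\Psi_n$ in a neighborhood of $\Psi_0$. An *outer* approximation places $\Psi_0$ in a neighborhood of $\Psi_n$. If the latter inclusion holds with at least a prescribed probability for every $n$, these neighborhoods are called *universal confidence sets*.

Let $\Lambda$ be the class of non-decreasing, right-continuous functions $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=0$. For $t>0$ let $\mu^{-1}(t):=\inf\{\delta:\mu(\delta)\ge t\}$, where $\inf\emptyset=\infty$. If $\mu^{-1}(t)$ is finite, right-continuity gives

$$\mu(\mu^{-1}(t))\ge t,\quad\text{and hence}\quad \mu^{-1}(t)>0. \tag{1}$$

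The proofs are unchanged if the inverse is defined with $\mu(\delta)>t$ instead.

The following conditions are assumed in [5, Theorem 4].

**(Cf)** There are a function $\mathcal H$ and numbers $\beta_{n,\kappa}>0$ such that, for all $n\in N$ and $\kappa>0$, the event

$$A_{n,\kappa}:=\Big\{\omega:\ \sup_{x\in K}|f_n(x,\omega)-f_0(x)|\ge\beta_{n,\kappa}\Big\}$$

has probability at most $\mathcal H(\kappa)$.

**(G1)** There are functions $\mu_n(\cdot,\omega)\in\Lambda$ such that, for all $\omega$ and $\delta\in(0,\delta_0/2]$,

$$f_n(x)-\Phi_n\ge\mu_n(\delta)\qquad\forall x\in K\setminus U_\delta\Psi_n.$$

**(G2)** There are functions $\xi_n(\cdot,\omega)\in\Lambda$ with $\xi_n(\delta)\ge\delta$ such that, for all $\omega$ and $\delta\in(0,\delta_0/2]$,

$$f_n(x)-f_n(y)\ge\mu_n(\delta)\qquad\forall x\in K\setminus U_{\delta+\xi_n(\delta)}\Psi_n\quad\forall y\in U_\delta\Psi_n.$$

**(lG-$f_0$)** There is $\mu\in\Lambda$ such that, for each $\delta\in(0,\delta_0]$, we have $f_0-\Phi_0\ge\mu(\delta)$ on $K\setminus U_\delta\Psi_0$, and some feasible point $x_\delta$ on the boundary of $U_\delta\Psi_0$ satisfies $f_0(x_\delta)-\Phi_0\le\mu(\delta)$.

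Conditions (G1) and (G2) together form (G-$f_n$) of [5]. That paper also requires continuity of $\mu_n$ and $\xi_n$ and monotonicity of $\beta_{n,\kappa}$ in $n$, which we do not need. The radius used there is

$$\tilde\beta_{n,\kappa}:=\alpha_n\big(\mu_n^{-1}(4\beta_{n,\kappa})\big),\qquad \alpha_n(\delta):=2\delta+\xi_n(\delta)+\operatorname{dia}\Psi_n, \tag{2}$$

with $\alpha_n(\infty):=\infty$. Here $\operatorname{dia}\Psi_n$ is the diameter of the smallest ball containing $\Psi_n$. We only use that $\operatorname{dia}\Psi_n\ge D_n$.

Every exceptional set below will be shown to be a subset of $A_{n,\kappa}$. Thus our bounds hold for outer probability, and no measurable selections are required.

## 3 Approximation of the Solution Set

The first theorem has exactly the conclusion of [5, Theorem 4]. Conditions (G2) and (lG-$f_0$) are not among its assumptions.

**Theorem 1 (Inner Approximation of the Solution Set).** *Let (Cf) and (G1) hold, and define $\tilde\beta_{n,\kappa}$ by (2) with any nonnegative functions $\xi_n$. Then for all $\kappa>0$*

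$$\sup_{n\in N}P\Big\{\omega:\ \tilde\beta_{n,\kappa}(\omega)\le\tfrac{\delta_0}{2}\ \text{ and }\ \Psi_n(\omega)\setminus U_{\tilde\beta_{n,\kappa}(\omega)}\Psi_0\neq\emptyset\Big\}\le\mathcal H(\kappa).$$

*Proof.* Fix $n$, $\kappa$ and $\omega\notin A_{n,\kappa}$, and write $\beta=\beta_{n,\kappa}$. For all $x_0\in\Psi_0$ and $x_n\in\Psi_n$,

$$f_n(x_0)<f_0(x_0)+\beta\le f_0(x_n)+\beta<\Phi_n+2\beta. \tag{3}$$

Hence, whenever $\delta\in(0,\delta_0/2]$ and $\mu_n(\delta)\ge2\beta$, condition (G1) forces $x_0\in U_\delta\Psi_n$. By the triangle inequality we then have

$$d(x_0,\Psi_n)<\delta\qquad\text{and}\qquad d(x_0,x_n)<\delta+D_n. \tag{4}$$

Suppose that $\tilde\beta_{n,\kappa}\le\delta_0/2$ and take $\delta=\mu_n^{-1}(4\beta)$. By (2), $\delta+D_n\le\tilde\beta_{n,\kappa}\le\delta_0/2$. By (1), $\delta>0$ and $\mu_n(\delta)\ge4\beta$. So (4) applies and gives $\Psi_n\subset U_{\tilde\beta_{n,\kappa}}\Psi_0$. The set in the assertion is therefore contained in $A_{n,\kappa}$. □

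This completes the proof of Vogel's theorem. A more economical choice of $\delta$ in (4) gives the following statement.

**Theorem 2 (Inner and Outer Approximation).** *Let (Cf) and (G1) hold, and put $r_{n,\kappa}:=\mu_n^{-1}(2\beta_{n,\kappa})$. Then for all $\kappa>0$*

$$\sup_{n\in N}P\Big\{\omega:\ r_{n,\kappa}\le\tfrac{\delta_0}{2}\ \text{ and }\ \big(\Psi_0\not\subset U_{r_{n,\kappa}}\Psi_n\ \text{ or }\ \Psi_n\not\subset U_{r_{n,\kappa}+D_n}\Psi_0\big)\Big\}\le\mathcal H(\kappa).$$

*If the inequality in (G1) holds for all $\delta>0$, the clause $r_{n,\kappa}\le\delta_0/2$ can be deleted.*

*Proof.* Let $\omega\notin A_{n,\kappa}$ and $r_{n,\kappa}\le\delta_0/2$. By (1) we may take $\delta=r_{n,\kappa}$ in (4), which yields both inclusions. The bound $\delta\le\delta_0/2$ served only to make (G1) applicable. If (G1) holds for all $\delta>0$, the same argument therefore covers every finite $r_{n,\kappa}$. For $r_{n,\kappa}=\infty$ the inclusions are trivial. □

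Under the assumptions of [5] we have $\xi_n(\delta)\ge\delta$, so that $\tilde\beta_{n,\kappa}\ge3r_{n,\kappa}+D_n$. Theorem 2 reduces this radius to $r_{n,\kappa}+D_n$.

Two deterministic examples on $K=[0,1]$, for a single $n$ and with $\beta=\beta_{n,\kappa}=1/8$, explain the terms that remain.

- Let $f_n(x)=x$, $\mu_n(\delta)=\delta$, and $f_0(x)=\max\{b,x-b\}$ with $0<b<\beta$. The uniform error is $b$, while $\Psi_n=\{0\}$ and $\Psi_0=[0,2b]$. Letting $b\uparrow\beta$ shows that the outer radius $r_{n,\kappa}=2\beta$ cannot be decreased.
- Let $f_n\equiv0$ and $f_0(x)=\beta x/2$. Then $\Psi_n=K$ and $\Psi_0=\{0\}$, so the inner radius must exceed $D_n=1$. Every $\mu_n\in\Lambda$ satisfies (G1), so $r_{n,\kappa}$ can be arbitrarily small. Hence the diameter term cannot be omitted.

## 4 Estimation of the Growth Function

The comparison of $\mu_n$ with $\mu$, which is the first stage of the proof in [5], also follows from (4). Condition (G2) is again unnecessary.

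**Theorem 3 (Approximation of $\mu$).** *Let (Cf), (G1) and (lG-$f_0$) hold. Then for all $\kappa>0$*

$$\sup_{n\in N}P\Big\{\omega:\ \exists\,\delta\in(0,\tfrac{\delta_0}{2}]\ \ \exists\,t\in[2\delta+D_n,\ \delta_0]:\ \ \mu_n(\delta)-\mu(t)>2\beta_{n,\kappa}\Big\}\le\mathcal H(\kappa).$$

*Proof.* Let $\omega\notin A_{n,\kappa}$, write $\beta=\beta_{n,\kappa}$, and take $\delta$ and $t$ in the stated ranges. We show that $\mu_n(\delta)\le\mu(t)+2\beta$. Since $\mu\ge0$, we may assume $\mu_n(\delta)\ge2\beta$, so that (4) holds.

Fix $x_0\in\Psi_0$. The point $x_t\in K$ from (lG-$f_0$) lies outside the open set $U_t\Psi_0$. For every $x_n\in\Psi_n$ we thus obtain

$$d(x_t,x_n)\ge d(x_t,x_0)-d(x_0,x_n)>t-\delta-D_n\ge\delta.$$

Consequently (G1) applies to $x_t$, and with any $x_n\in\Psi_n$,

$$\mu_n(\delta)\le f_n(x_t)-f_n(x_n)<f_0(x_t)-f_0(x_n)+2\beta\le f_0(x_t)-\Phi_0+2\beta\le\mu(t)+2\beta.\qquad\square$$

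The choice $t=\alpha_n(\delta)$ gives the estimate of [5, Theorem 3] for all $\delta$ with $\alpha_n(\delta)\le\delta_0$. This restriction is not printed in the statement there. It is implicit in the proof, which uses (lG-$f_0$) at the radius $\alpha_n(\delta)$, and without it the estimate can fail.

**Example.** Let $E=R^1$, $K=[-1,1]$, and

$$f_0(x)=\max\{x,-27x\},\qquad f_1(x)=\max\{0,-27x\},\qquad f_n=f_0\quad(n\ge2).$$

Then $\Psi_0=\{0\}$, $\Psi_1=[0,1]$ and $\delta_0=1$. Condition (lG-$f_0$) holds with $\mu(\delta)=\delta$ and $x_\delta=\delta$. Conditions (G1) and (G2) hold with $\mu_1(\delta)=27\delta$, $\xi_1(\delta)=\delta$, and with $\mu_n(\delta)=\delta$, $\xi_n(\delta)=27\delta$ for $n\ge2$. Since $\sup_K|f_1-f_0|=1$, condition (Cf) holds with $\beta_{n,\kappa}=2/n$ and $\mathcal H(\kappa)=e^{-\kappa}$. However, $\alpha_1(1/4)=7/4>\delta_0$, and with probability one

$$\mu_1(1/4)-\mu(\alpha_1(1/4))=5>4=2\beta_{1,\kappa}.$$

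Theorem 1 is not affected by this restriction, because its proof does not involve $\mu$.

### 4.1 Outlook

Suppose that (Cf) holds and that $\mu_n$ satisfies the inequality in (G1) for all $\delta>0$. Given $\varepsilon>0$, let $\kappa$ satisfy $\mathcal H(\kappa)\le\varepsilon$. By Theorem 2, for every $n$ the set $U_{r_{n,\kappa}}\Psi_n$ covers all of $\Psi_0$ with probability at least $1-\varepsilon$. It is determined by $f_n$, $\mu_n$ and $\beta_{n,\kappa}$ alone.

This neighborhood contains the relaxed solution set $\{x\in K: f_n(x)<\Phi_n+2\beta_{n,\kappa}\}$, which by (3) has the same coverage guarantee. The role of the estimated growth function is thus to enclose the relaxed set in a set of simpler shape.

The argument uses that a true solution is feasible for $(P_n)$. It does not carry over directly to the approximated constraint sets of [6], and we have not treated that case.
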